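# Nash Equilibrium Seeking for P-Games: Finite-Time Convergence from Signs and Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Nash equilibrium seeking for $N\ge 2$ players with scalar actions when the pseudo-gradient is a continuous P-function. This classical uniqueness condition is much weaker than strong monotonicity. We first give a distributed algorithm in which synchronized players move at bounded speed and read only the signs of their own marginal costs. It reaches an exact equilibrium of every P-game or monotone game that has one, and its time bound depends on the game only through the initial distance to equilibrium. We then determine how many queries are needed for accuracy $\varepsilon$ in P-games with condition number $\kappa$ and equilibrium in $[-1,1]^N$. For fixed $N$, large $\kappa$ and $1/\kappa\le\varepsilon\le 2^{-10}$, the answer is $\Theta((\log\kappa)^{N-1}\log(1/\varepsilon))$. Signs attain this order, and no randomized centralized algorithm improves on it, even with all derivatives of the pseudo-gradient. Exact best responses lower the exponent to $N-2$. In particular, unlike monotone games, P-games cannot be solved with a number of queries polynomial in $N$ and $\log\kappa$.

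**AMS subject classifications:** 91A10, 90C33, 93D40, 68Q17

**Key words:** Nash equilibrium, P-function, distributed algorithm, finite-time convergence, query complexity.

## 1 Introduction

In a non-cooperative game, each player controls one part of an action profile and pays a cost that depends on the whole profile. Nash equilibrium seeking asks how the players can use local information to reach a profile from which nobody wishes to deviate.

Distributed seeking algorithms usually combine gradient play with a consensus protocol that estimates the other players' actions [1,2]. Fang, Lü and Wen [3] showed that this can be done in finite time. They bound the players' speeds, so that a sign-based estimator becomes exact, and for scalar actions their first algorithm uses only the sign of each marginal cost. Their analysis needs strong monotonicity. The fixed-time and prescribed-time algorithms in [4,5] also rely on strong monotonicity or a comparable growth condition. Fixed-time flows for some non-monotone variational inequalities are studied in [6].

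The standard way to obtain a unique equilibrium without monotonicity is to require that the pseudo-gradient be a P-function [7–9]. We call such games P-games. Conditions of this type are widely used in communication and network games [10,11]. Sign gradient play can cycle in a P-game, as Section 5 shows. Two questions follow. Do signs and bounded speed still suffice for finite-time convergence? And how much faster can an algorithm be if it uses more than signs?

The second question has been answered for neighboring classes. For monotone problems, ellipsoid methods need a number of queries polynomial in the dimension and the number of accuracy bits [12,13]. The same is true for contractions in the maximum norm [14]. General fixed-point problems need exponentially many queries [15]. For Tarski fixed points, nested bisection is optimal in dimension two [16] but not in higher dimensions [17]. Fearnley, Gordon, Mehta and Savani [18] proved completeness, for their class UniqueEOPL, of a problem whose subproblems are uniquely solvable along *one* ordering of the coordinates. A P-game has this property along *every* ordering, which is the obstacle to proving hardness. For its discrete analogue, unique sink orientations of cubes, the classical lower bound is almost quadratic [19]. To our knowledge, no superpolynomial query lower bound was known for P-functions.

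This paper answers both questions for scalar actions.

1. Synchronized players who read only signs reach an exact equilibrium in finite time and at bounded speed, in every P-game or monotone game that has one (Theorem 3.1).
2. For fixed $N$, a sampled version reaches accuracy $\varepsilon$ with $O((\log\kappa)^{N-1}\log(1/\varepsilon))$ signs, where $\kappa$ is the condition number (Theorem 3.2).
3. For large $\kappa$ and $1/\kappa\le\varepsilon\le2^{-10}$, this order is optimal among all algorithms that query the pseudo-gradient locally. When $\log\kappa\ge300N^6$, at least $(3N^2)^{N-1}$ queries are needed (Theorem 4.1).

The third statement is the main result. The algorithm combines known ideas: the estimator of [3], nested bisection [18,20], and the recursion on all coordinate hyperplanes that Bansal et al. [21] used to bound movement in convex body chasing. The lower bound rests on a linear change of variables that turns a condition along one ordering into the P-property. Its separation of scales is in the spirit of the Fisher–Fuller theorem [22].

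Section 2 describes the model. Section 3 presents the algorithm and the upper bounds, and Section 4 proves the lower bound. Section 5 gives examples and Section 6 concludes.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory and basic notations

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Logarithms are to base 2 unless indicated, and $\operatorname{sign}(0)=0$. For a matrix $H$, the submatrix with rows $R$ and columns $I$ is $H_{R,I}$, and $H_I=H_{I,I}$. The numbers $\det H_I$ are the principal minors. They are called *leading* when $I=\{1,\dots,m\}$. A *box* is a product of closed intervals, some of which may be single points.

The players communicate over a graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$ and Laplacian matrix $L$.

### 2.2 Problem formulation

There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb R$ and has cost $f_i(x_i,x_{-i})$. The pseudo-gradient $\Gamma$ has components $\Gamma_i=\partial f_i/\partial x_i$.

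**Definition 2.1.** A point $z$ of a box $B=\prod_iB_i$ is an *equilibrium of $B$* if $f_i(z)\le f_i(s,z_{-i})$ for all $i$ and all $s\in B_i$. A *Nash equilibrium* is an equilibrium of $\mathbb R^N$.

**Assumption 2.1.** Each $f_i$ is convex and differentiable in $x_i$, and $\Gamma$ is continuous.

This assumption is in force throughout. Under it, $z$ is an equilibrium of $B$ exactly when
$$\Gamma_i(z)(s-z_i)\ge0\qquad\text{for all } i \text{ and } s\in B_i. \tag{2.1}$$
Every compact box has an equilibrium, by Brouwer's theorem applied to the projection of $x-\Gamma(x)$ onto the box.

**Assumption 2.2.** The graph $\mathcal G$ is connected.

Put
$$\pi_i(x,x')=(x_i-x_i')\big(\Gamma_i(x)-\Gamma_i(x')\big).$$

**Definition 2.2.** The game is *monotone* if $\sum_i\pi_i(x,x')\ge0$ for all $x,x'$. It is a *P-game* if $\max_i\pi_i(x,x')>0$ whenever $x\ne x'$. The class $\mathcal P(N,\kappa)$ consists of the games with a Nash equilibrium in $[-1,1]^N$ for which some $\mu>0$ satisfies
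$$\max_i\pi_i(x,x')\ge\mu\|x-x'\|^2,\qquad \|\Gamma(x)-\Gamma(x')\|\le\kappa\mu\|x-x'\| \tag{2.2}$$
for all $x,x'$. We call $\kappa$ the *condition number*.

**Assumption 2.3.** If $\pi_i(x,x')\le0$ for all $i$, then $\pi_i(x,x')=0$ for all $i$.

**Remark 2.1.** Assumption 2.3 is the nonlinear form of column sufficiency [23]. It holds in all monotone games and all P-games. Strongly monotone games are P-games, and so are games in which the Jacobian of $\Gamma$ has positive principal minors everywhere [7,8]. By (2.1), a P-game has at most one equilibrium in each box.

We compare four kinds of query, each made at a profile $x$ chosen by the algorithm.

- A *sign query* returns $\operatorname{sign}\Gamma_i(x)$ for one player $i$.
- A *local query* returns the germ of $\Gamma$ at $x$. This includes $\Gamma(x)$ and all derivatives that exist there.
- A *best-response query* returns the minimizer of $f_i(\cdot,x_{-i})$ for one player $i$.
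- A *cost query* returns the entire function $f_i(\cdot,x_{-i})$ for one player $i$.

An algorithm *solves $\mathcal P(N,\kappa)$ to accuracy $\varepsilon$* if, for each game in the class, it outputs a point within $\varepsilon$ of the Nash equilibrium with probability at least $1/2$. Queries are counted in the worst case, and computation is free.

## 3 Distributed finite-time Nash equilibrium seeking from signs

Let $y_{ij}$ be player $i$'s estimate of $x_j$, and let $y_i=(y_{ij})_j$. We use the estimator of [3], understood in the Filippov sense:
$$\dot y_{ij}=-\delta\operatorname{sign}\Big(\sum_{k}a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)\Big). \tag{3.1}$$
The following lemma is a variant of [3, Theorem 3.1].

**Lemma 3.1.** *Suppose that Assumption 2.2 holds and $\|\dot x\|\le\alpha<\delta$. There is a time $T_1$, depending only on $\mathcal G$, $\delta-\alpha$ and the initial estimation errors, such that $y_i(t)=x(t)$ for all $i$ and all $t\ge T_1$.*

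*Proof.* Fix $j$. The matrix $Z=L+\operatorname{diag}(a_{1j},\dots,a_{Nj})$ is positive definite because $\mathcal G$ is connected. With $e=(y_{ij}-x_j)_i$, the argument of the sign in (3.1) is $(Ze)_i$. Hence
$$\frac{d}{dt}\,\tfrac12e^TZe\le-(\delta-\alpha)\sum_i|(Ze)_i|\le-(\delta-\alpha)\sqrt{\lambda_{\min}(Z)\,e^TZe}.$$
So $\sqrt{e^TZe}$ decreases at rate at least $(\delta-\alpha)\sqrt{\lambda_{\min}(Z)}$ until it vanishes, and then stays zero. $\square$

The next lemma shows what one sign reveals.

**Lemma 3.2.** *Suppose that Assumption 2.3 holds. Let $z$ be an equilibrium of a box $B$, and let the box $C\subseteq B$ be a neighborhood of $z$ relative to $B$.*

*(a) If $w$ is an equilibrium of a slice $\{x\in C:x_i=c\}$, then $\Gamma_i(w)(z_i-c)\le0$.*

*(b) Every equilibrium $w$ of $C$ is an equilibrium of $B$.*

*Proof.* Put $p_j=\Gamma_j(w)(z_j-w_j)$. Since $\Gamma_j(z)(w_j-z_j)\ge0$, we have $\pi_j(w,z)\le-p_j$. By Assumption 2.3, if all $p_j$ are nonnegative then all are zero.

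In (a), $p_j\ge0$ for $j\ne i$, so $p_i>0$ is impossible.

In (b), all $p_j$ vanish. If $\Gamma_j(w)>0$, then $w_j$ is the lower endpoint of $C_j$ and equals $z_j$. Since $C_j$ is a relative neighborhood of $z_j$, this point is also the lower endpoint of $B_j$. The case $\Gamma_j(w)<0$ is symmetric, so (2.1) holds on $B$. $\square$

For a compact box $B$ containing the current profile, call player $i$ *free* if $B_i$ is not a point. We define a procedure by induction on the number of free players. Players stand still unless told to move.

**Procedure $\mathrm{Seek}(B)$.** If no player is free, do nothing. Otherwise set $C=B$ and perform rounds $0,1,2,\dots$. In each round the free players take turns in a fixed order. In the turn of player $i$, let $c$ and $\ell$ be the midpoint and length of $C_i$.

1. Player $i$ moves to $c$ at constant speed during a time slot of length $\ell/(2\alpha)$.
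2. The players run $\mathrm{Seek}(\{x\in C:x_i=c\})$.
3. Player $i$ reads $\sigma=\operatorname{sign}\Gamma_i(y_i)$ and then moves with velocity $-\alpha\sigma$ for time $\ell/(8\alpha)$.
4. If $\sigma=0$, the call ends. If $\sigma=1$, set $C_i=[c-\ell/2,c+\ell/4]$. If $\sigma=-1$, set $C_i=[c-\ell/4,c+\ell/2]$.

If there are infinitely many rounds, the call ends at the limit of their finishing times.

The profile stays in $C$, and all speeds are at most $\alpha$. After time $T_1$, every player recovers $\sigma$ from the displacement in step 3. The players therefore keep identical copies of all boxes, with no communication other than (3.1).

The complete algorithm assumes that the players share a clock, the constants $\alpha,\rho>0$, and a time $T_1$ for which Lemma 3.1 holds. They wait until $T_1$. For $j=0,1,\dots$, they run $\mathrm{Seek}(B^j)$, where $B^j$ is the cube of radius $2^j\rho$ about $x(0)$. After each such call, every player reads its sign $\sigma_i$ and moves with velocity $-\alpha\sigma_i$ for time $\rho/\alpha$. If nobody moves, they all stop. Otherwise they continue, and the profile lies in $B^{j+1}$.

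**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold, that $\delta>\alpha$, and that the game has a Nash equilibrium within distance $d$ of $x(0)$. Under the algorithm above, the profile reaches a Nash equilibrium no later than*
$$T_1+4^{N+1}N!\,\frac{\rho+2d}{\alpha}$$
*and remains there.*

*Proof.* Define $c_0=0$ and $c_m=4m(5/8+c_{m-1})$. Then
$$\frac{c_m}{4^mm!}=\frac58\sum_{j=0}^{m-1}\frac1{4^jj!}\le\frac58e^{1/4}<0.81 .$$
We claim that if $B$ has $m$ free players and sides at most $D$, then $\mathrm{Seek}(B)$ ends at an equilibrium of $B$ within time $c_mD/\alpha$. This is clear for $m=0$. Assume it for $m-1$.

In round $r$ the sides of $C$ are at most $(3/4)^rD$. Each of the $m$ turns therefore lasts at most $(5/8+c_{m-1})(3/4)^rD/\alpha$. Summing over $r$ gives the time bound.

Fix an equilibrium $z$ of $B$. Step 2 ends at an equilibrium $w$ of the slice. By Lemma 3.2(a), $\sigma=1$ implies $z_i\le c$, and $\sigma=-1$ implies $z_i\ge c$. Thus $C$ remains a relative neighborhood of $z$. If $\sigma=0$ occurs, then $w$ is an equilibrium of $C$, hence of $B$ by Lemma 3.2(b). Otherwise $C$ shrinks to $z$, and the call ends at $z$. The claim follows.

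The complete algorithm stops only where $\Gamma=0$. Let $j_0$ be the first index with $2^{j_0}\rho>d$, so that $2^{j_0}\rho\le\rho+2d$. By Lemma 3.2(b) with $B=\mathbb R^N$, the algorithm stops after call $j_0$ at the latest. The time spent after $T_1$ is at most
$$\sum_{j\le j_0}\frac{c_N2^{j+1}\rho+\rho}{\alpha}\le\Big(c_N+\frac12\Big)\frac{2^{j_0+2}\rho}{\alpha}\le4^{N+1}N!\,\frac{\rho+2d}{\alpha}.\qquad\square$$

**Remark 3.1.** No Lipschitz constant or monotonicity modulus enters the algorithm or the bound. Like a sliding mode, the procedure reads infinitely many signs in finite time. The next theorem removes this idealization at the price of a finite accuracy.

**Theorem 3.2.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. A deterministic truncation of $\mathrm{Seek}([-1,1]^N)$ solves $\mathcal P(N,\kappa)$ to accuracy $\varepsilon$ with at most*
$$(12N^2)^N(\log\kappa)^{N-1}\log(1/\varepsilon)$$
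*sign queries. With best-response queries, the same bound holds with the exponent $N-1$ replaced by $N-2$.*

*Proof.* Treat $\sigma=0$ as $\sigma=1$. Stop the outermost call after $R_0=\lceil\log_{4/3}(2/\varepsilon)\rceil$ rounds, and every other call after $R=N+\lceil\log_{4/3}(4\kappa)\rceil$ rounds. We show, by induction on the number of free players, that in each call the equilibrium $z$ of $B$ stays in $C$.

Each level of nesting multiplies the ratio of the longest to the shortest free side by at most $4/3$. This ratio therefore never exceeds $(4/3)^N$. By the induction hypothesis, step 2 ends within
$$(3/4)^R(4/3)^N\ell\le\frac{\ell}{4\kappa}$$
of the exact slice equilibrium $w$. The value whose sign is read thus differs from $\Gamma_i(w)$ by at most $\mu\ell/4$.

Since $\pi_j(w,z)\le0$ for $j\ne i$, conditions (2.1) and (2.2) give
$$\Gamma_i(w)(c-z_i)\ge\mu(c-z_i)^2 .$$
If $z_i>c+\ell/4$, then $\Gamma_i(w)<-\mu\ell/4$, so $\sigma=-1$. Likewise, $z_i<c-\ell/4$ forces $\sigma=1$. Hence $z$ is never removed. The final outer box has sides at most $\varepsilon$.

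An inner call with $m$ free players uses $q_m$ queries, where $q_0=0$ and $q_m=mR(1+q_{m-1})$. The total is
$$NR_0(1+q_{N-1})\le N!\,(2R)^{N-1}R_0 .$$
The stated bound follows from $R\le6N\log\kappa$ and $R_0\le6\log(1/\varepsilon)$.

A best response determines the corresponding sign. Clipped to an interval, it also solves a call with one free player exactly. Then $q_1=1$, and the total is at most $2N!\,(2R)^{N-2}R_0$. $\square$

## 4 A matching query lower bound for general P-games

We now show that the exponents in Theorem 3.2 cannot be improved, even with far more informative queries.

**Theorem 4.1.** *Let $N\ge2$, $\log\kappa\ge300N^6$ and $1/\kappa\le\varepsilon\le2^{-10}$. Consider a possibly randomized algorithm that solves $\mathcal P(N,\kappa)$ to accuracy $\varepsilon$.*

*(a) If it uses local queries, their number is at least $(3N^2)^{N-1}$, and at least*
$$(100N^4)^{-N}(\log\kappa)^{N-1}\log(1/\varepsilon).$$

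*(b) If it uses cost queries, their number is at least*
$$(100N^4)^{-N}(\log\kappa)^{N-2}\log(1/\varepsilon).$$

*Both statements remain true if the algorithm is only required to work for $C^\infty$ costs.*

We first show how to convert positive leading minors into the P-property. We then hide $N$ nested searches in a map with positive leading minors, and prove that the costs of these searches multiply.

### 4.1 From leading minors to the P-property

**Lemma 4.1.** *Let $K\ge(2N)^{3N}$ and $\eta=K^{-2N}$, and let $V$ be the $N\times N$ matrix with entries $V_{ki}=(i\eta)^{k-1}$. Suppose that the entries of $J\in\mathbb R^{N\times N}$ are at most $K$ in absolute value and that its leading principal minors are at least $1$. Then $H=V^TJV$ satisfies*
$$\|H\|\le K^2,\qquad \max_iv_i(Hv)_i\ge K^{2-7N^3}\|v\|^2\quad\text{for all }v\in\mathbb R^N .$$

*Proof.* The entries of $V$ lie in $[0,1]$, so $\|H\|\le N^3K\le K^2$.

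Let $W_{ki}=i^{k-1}$, and let $|I|=m\ge1$. By the Cauchy–Binet formula,
$$\det H_I=\sum_{|R|=|R'|=m}\eta^{s(R)+s(R')}\det W_{R,I}\,\det J_{R,R'}\,\det W_{R',I},$$
where $s(R)=\sum_{k\in R}(k-1)$.

For $R=\{1,\dots,m\}$, the Vandermonde determinant $\det W_{R,I}$ is a nonzero integer. So the term with $R=R'=\{1,\dots,m\}$ is at least $\eta^{m(m-1)}$. Every other term has at least one more factor $\eta$, and there are at most $4^N$ terms. The minors of $W$ and $J$ are bounded in absolute value by $N^{N^2}$ and $(NK)^N$, respectively. Since
$$\eta\,4^NN^{2N^2}(NK)^N=\big(4N^{2N+1}/K\big)^N\le\tfrac12,$$
we obtain
$$\det H_I\ge\tfrac12\eta^{m(m-1)}\ge K^{-2N^3}. \tag{4.1}$$

Let $D=\operatorname{diag}(d_i)_{i\in I}$ with $d_i\ge0$. Expanding in principal minors and using (4.1) gives
$$\det(H_I+D)\ge K^{-2N^3}\prod_{i\in I}(1+d_i).$$
A determinant is bounded by the product of its absolute row sums. Each cofactor of $H_I+D$ is therefore at most $K^{2N}\prod_{i\in I}(1+d_i)$ in absolute value. Hence
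$$\|(H_I+D)^{-1}\|\le NK^{2N+2N^3}\le\beta:=K^{3N^3}. \tag{4.2}$$

Now let $\|v\|=1$, and put
$$\mu_0=\max\{0,\max_iv_i(Hv)_i\},\qquad\zeta=\frac1{2\beta K^2},\qquad I=\{i:|v_i|>\zeta\}.$$
For $i\in I$,
$$\operatorname{sign}(v_i)(H_Iv_I)_i\le\mu_0/\zeta+K^2\zeta .$$
Choose $d_i=\max\{0,-(H_Iv_I)_i/v_i\}$. This cancels each component of $H_Iv_I$ whose sign is opposite to that of $v_i$, so
$$\|(H_I+D)v_I\|\le\mu_0/\zeta+K^2\zeta .$$
By (4.2), $1\le\beta\mu_0/\zeta+1/2$. Therefore $\mu_0\ge1/(4\beta^2K^2)\ge K^{2-7N^3}$. $\square$

### 4.2 A random family of games

Set
$$M=\Big\lfloor\frac{\log\kappa}{84N^4}\Big\rfloor,\qquad\tau=2^{-4M},\qquad K=\tau^{-3N},\qquad h_k=\tau^{3(N-k)}\quad(0\le k\le N).$$
Then
$$M\ge\frac{\log\kappa}{100N^4}\ge3N^2,\qquad K\ge(2N)^{3N},\qquad K^{7N^3}\le\kappa. \tag{4.3}$$
For $\xi\in\mathbb R^N$, write $|\xi|_k=\max_{j>k}|\xi_j|$, with $|\xi|_N=0$.

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $S'\le2$. Define
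$$\theta(s)=S(s+1)-S(s),\qquad\phi(s)=2S\big(\tfrac{s+1}2\big)-1,\qquad\chi(s)=S(2-|s|).$$
These functions are smooth, with derivatives bounded by $2$. The function $\theta$ vanishes outside $(-1,1)$, and its integer translates form a partition of unity. We have $\phi(s)=\operatorname{sign}s$ for $|s|\ge1$. The function $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

For $1\le k\le N$ and $v=(v_{k+1},\dots,v_N)\in\mathbb Z^{N-k}$, let $u_{k,v}$ be independent and uniform on $\{\tau,2\tau,\dots,1\}$. We call these the *values of level $k$*. Put
$$z_k(\xi)=\sum_vu_{k,v}\prod_{j>k}\theta\Big(\frac{\xi_j}{h_k}-v_j\Big),\qquad r_k(\xi)=\xi_k-z_k(\xi).$$
Thus $z_k\in[0,1]$ depends only on $\xi_{k+1},\dots,\xi_N$, and $z_N$ is a single random number $u_N$. The number $z_k(\xi)$ is a convex combination of at most $2^{N-k}$ values, whose grid points $h_kv$ lie within $h_k$ of $(\xi_j)_{j>k}$. The partial derivatives of $z_k$ are bounded by $4/h_k$, so
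$$|r_k(\xi)-r_k(\xi')|\le\frac{4N}{h_k}\,|\xi-\xi'|_{k-1}. \tag{4.4}$$

Define a smooth map $G:\mathbb R^N\to\mathbb R^N$ recursively by
$$G_k(\xi)=\xi_k+3\gamma_k(\xi)\,\phi\Big(\frac{r_k(\xi)}\tau\Big),\qquad\gamma_k(\xi)=\prod_{j<k}\chi\big(2^kG_j(\xi)\big). \tag{4.5}$$
The factor $\gamma_k$ hides level $k$ unless all earlier equations are nearly solved. Precisely,
$$|r_k(\xi)|\ge\tau\ \Longrightarrow\ G_k=\xi_k+3\gamma_k\operatorname{sign}r_k\ \text{ and }\ G_l=\xi_l\ \text{ for all }l>k. \tag{4.6}$$
Indeed, suppose that $\gamma_l\ne0$ for some $l>k$. Then $|G_j|<2^{1-l}\le2^{-k}$ for all $j\le k$, so $\gamma_k=1$. But $\gamma_k=1$, $|r_k|\ge\tau$ and $z_k\in[0,1]$ give $|G_k|\ge2$, a contradiction.

Take $\eta$ and $V$ from Lemma 4.1, and put
$$\nu_i=\prod_{j\ne i}(i-j)^{-1},\qquad\lambda=2\eta^{1-N}\max_i|\nu_i| .$$
The game is defined by
$$\Gamma(x)=V^TG(\lambda Vx),\qquad f_i(x)=\int_0^{x_i}\Gamma_i(s,x_{-i})\,ds. \tag{4.7}$$

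**Lemma 4.2.** *For every choice of the values, the game (4.7) is smooth and belongs to $\mathcal P(N,\kappa)$. If $i_0$ maximizes $|\nu_i|$, its Nash equilibrium $x^*$ satisfies*
$$\big|2\operatorname{sign}(\nu_{i_0})\,x^*_{i_0}-u_N\big|\le2\tau. \tag{4.8}$$

*Proof.* Regard the expression for $G_k$ in (4.5) as a function of the independent variables $G_1,\dots,G_{k-1},\xi_k,\dots,\xi_N$. Its derivatives in the first group of variables are bounded by $6\cdot2^N$, and those in the second group by $25/(\tau h_1)$. Its derivative in $\xi_k$ is at least $1$. By the mean value theorem, the increments between any two points satisfy
$$\Delta G=E\,\Delta G+U\,\Delta\xi ,$$
where $E$ is strictly lower triangular, $U$ is upper triangular with $U_{kk}\ge1$, and their entries obey these bounds.

Thus $\Delta G=J\Delta\xi$ with $J=(I_N-E)^{-1}U$. The leading principal minors of $J$ are $U_{11}\cdots U_{mm}\ge1$. The entries of $(I_N-E)^{-1}$ are bounded by $(1+6\cdot2^N)^N$, so those of $J$ are bounded by
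$$25N\,2^{N(N+3)}\,\tau^{2-3N}\le K .$$
Since $\Delta\Gamma=\lambda V^TJV\Delta x$, Lemma 4.1 and (4.3) give (2.2) with $\mu=\lambda K^{2-7N^3}$. In particular, $f_i$ is convex in $x_i$.

For $k=N,\dots,1$, solve $\xi_k+3\phi(r_k(\xi)/\tau)=0$ for $\xi_k$. The intermediate value theorem gives a solution $\xi^*$ with $|r_k(\xi^*)|<\tau$ for all $k$. Induction on increasing $k$ then shows that $\gamma_k(\xi^*)=1$ and $G_k(\xi^*)=0$. So $x^*=(\lambda V)^{-1}\xi^*$.

Row $i$ of $W^{-1}$ lists the coefficients of the Lagrange polynomial $\nu_i\prod_{j\ne i}(t-j)$. Since $\|\xi^*\|\le2$, it follows that
$$x_i^*=\frac{\nu_i}{2\max_j|\nu_j|}\,(\xi_N^*+e_i),\qquad|e_i|\le2(N+1)!\,\eta\le\tau .$$
Together with $|\xi_N^*-u_N|<\tau$, this gives $\|x^*\|\le1$ and (4.8). $\square$

### 4.3 What the queries reveal

It is convenient to give the algorithm more information than its queries provide. Consider the following *experiment*, with at most $1/\tau$ steps. It maintains nested sets of steps $\mathcal F_0\supseteq\mathcal F_1\supseteq\dots\supseteq\mathcal F_N$, initially empty.

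At step $t$ a point $\xi^t$ is chosen, and $t$ joins $\mathcal F_0$. For $k=1,\dots,N$, provided that $t\in\mathcal F_{k-1}$:

- The *symbol* $o_k(t)$ is announced. It is $0$ if $|r_k(\xi^t)|\le2\tau$, and $\operatorname{sign}r_k(\xi^t)$ otherwise.
- Step $t$ joins $\mathcal F_k$ if $o_k(t)=0$ and $|\xi^t-\xi^s|_k>4th_k$ for all earlier $s\in\mathcal F_k$.

At the end of step $t$, for every $k\ge1$ and $s\in\mathcal F_k$, all values $u_{k,v}$ whose grid points lie within $(4t+2)h_k$ of $(\xi^s_j)_{j>k}$ are announced.

A *strategy* chooses each point, and finally an output, as a function of the preceding announcements. We define it arbitrarily on lists of announcements that cannot occur.

**Lemma 4.3.** *On the games (4.7), a local query can be simulated by one step of the experiment, and a cost query by at most $4M$ steps.*

*Proof.* After step $t$, say that $\xi$ is *$k$-covered* if $|\xi-\xi^s|_k<(4t+1)h_k$ for some $s\in\mathcal F_k$. If $k\ge1$ and $\xi$ is $k$-covered, the announcements determine $z_k(\xi)$.

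Suppose that $\xi$ is $(k-1)$-covered by $s$. Since $t\le1/\tau$, we have $|\xi-\xi^s|_{k-1}<5\tau^2h_k$. By (4.4),
$$|r_k(\xi)-r_k(\xi^s)|\le20N\tau^2<\tau .$$
The symbol $o_k(s)$ has been announced, and there are two cases.

- If $o_k(s)\ne0$, then $|r_k(\xi)|>\tau$ and $r_k(\xi)$ has sign $o_k(s)$.
- If $o_k(s)=0$, then $|\xi^s-\xi^{s'}|_k\le4sh_k$ for some $s'\in\mathcal F_k$, possibly $s'=s$. Hence $\xi$ is $k$-covered.

Start from a point $\xi$ that is $0$-covered or $1$-covered, and apply this alternative at successive levels. Either all of $z_1(\xi),\dots,z_N(\xi)$ are determined, or we reach a level $k$ at which $z_1(\xi),\dots,z_{k-1}(\xi)$ and the sign of $r_k(\xi)$ are determined and $|r_k(\xi)|>\tau$. In both cases (4.5) and (4.6) determine $G(\xi)$.

For a local query at $x$, choose $\xi^t=\lambda Vx$. A whole neighborhood of $\xi^t$ is then $0$-covered.

For a cost query it suffices to determine $G$ on a line with direction $(1,i\eta,\dots,(i\eta)^{N-1})$. Where $\xi_1\notin[-1,2]$, the sign of $r_1$ is known and (4.6) determines $G$. On the remaining segment, each of the other coordinates varies by at most $3N\eta<h_1$. Fix these coordinates at one point of the segment, and bisect over $\xi_1\in[0,1]$ using the symbols $o_1$. The symbol $0$ appears within $4M$ steps. The whole segment is then $1$-covered. $\square$

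The next lemma says that each new member of $\mathcal F_k$ costs on the order of $M$ members of $\mathcal F_{k-1}$.

**Lemma 4.4.** *For every strategy, every $1\le k<N$ and every integer $n\ge1$, the final sets satisfy*
$$\Pr\big(|\mathcal F_{k-1}|<Mn\ \text{ and }\ |\mathcal F_k|\ge n\big)\le2^{N+2-2M}.$$

*Proof.* Fix the values of all levels other than $k$. For a word $\omega\in\{-1,0,1\}^{Mn}$, define the *$\omega$-run* as follows. It is the experiment in which the successive symbols of level $k$ are read from $\omega$, whether or not they are true. It halts if it needs more symbols than $\omega$ has.

In the $\omega$-run, a value of level $k$ has no influence until it is announced. Given the past, the unannounced values therefore remain independent and uniform.

Suppose that step $t$ joins $\mathcal F_k$ in this run. Both this event and the point $\xi^t$ are determined by the past. The grid points that contribute to $z_k(\xi^t)$ lie farther than $(4t-1)h_k$ from the points of all earlier steps in $\mathcal F_k$. Earlier announcements reached only to distance $(4t-2)h_k$. So none of the contributing values has been announced.

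One of these values has weight at least $2^{1-N}$. Given the others, the inequality $|r_k(\xi^t)|\le2\tau$ confines it to an interval of length at most $2^{N+1}\tau$. The conditional probability that the symbol $0$ is true is therefore at most
$$p=2^{N+2}\tau .$$
Whether it is true is determined by the announcements at the end of step $t$. Consequently, with probability at most $p^n$, at least $n$ steps join $\mathcal F_k$ in the $\omega$-run and the first $n$ of them have true symbols.

The real experiment announces exactly $|\mathcal F_{k-1}|$ symbols of level $k$, all of them true. On the event in the lemma, it therefore coincides with some $\omega$-run in which the event just described occurs. A union bound gives
$$3^{Mn}p^n\le\big(2^{N+2-2M}\big)^n\le2^{N+2-2M}.\qquad\square$$

*Proof of Theorem 4.1.* Put $\varepsilon'=\max\{\varepsilon,\tau\}$ and $b=\lceil\frac14\log(1/\varepsilon')\rceil$. By (4.3) and $\varepsilon\ge1/\kappa$,
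$$\frac{\log(1/\varepsilon)}{100N^4}\le b\le M. \tag{4.9}$$
Also $M^{N-1}b\le M^N\le1/\tau$, since $N\le\sqrt M$. Consider a strategy that uses fewer than $M^{N-1}b$ steps. We show that its output is within $\varepsilon$ of $x^*$ with probability less than $1/2$.

We have $|\mathcal F_0|<M^{N-1}b$. Apply Lemma 4.4 for $k=1,\dots,N-1$, with $n=M^{N-1-k}b$. This gives
$$\Pr\big(|\mathcal F_{N-1}|\ge b\big)\le N2^{N+2-2M}<\tfrac18. \tag{4.10}$$

Now fix all values except $u_N$. For $\omega\in\{-1,0,1\}^{b-1}$, consider the $\omega$-run at level $N$. Follow it until its first symbol $0$ at that level, or to its end if there is none. This part of the run does not depend on $u_N$.

Suppose that the real experiment coincides with this run and succeeds. If a symbol $0$ occurs at level $N$, first at step $t$, then $u_N$ lies within $2\tau$ of $\xi^t_N$. Otherwise, by (4.8), it lies within $2\varepsilon+2\tau$ of a number determined by the output. Either way, $u_N$ lies in an interval that depends only on $\omega$ and has probability at most $4\varepsilon+5\tau\le9\varepsilon'$. Since $3^{b-1}\le(\varepsilon')^{-1/2}$,
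$$\Pr\big(|\mathcal F_{N-1}|<b\ \text{ and success}\big)\le9\sqrt{\varepsilon'}\le\tfrac9{32}. \tag{4.11}$$
By (4.10) and (4.11), the success probability is less than $1/2$.

By Lemma 4.2, an algorithm that solves $\mathcal P(N,\kappa)$ succeeds on the random game (4.7) with probability at least $1/2$. For each fixed choice of its internal randomness, Lemma 4.3 turns it into a strategy. It must therefore make at least $M^{N-1}b$ local queries, or at least $M^{N-2}b/4$ cost queries. Both statements now follow from (4.3) and (4.9). $\square$

**Remark 4.1.** A local query determines a sign, and a cost query determines a best response. For fixed $N$ and in the range of Theorem 4.1, Theorems 3.2 and 4.1 therefore give the following orders.

| Type of query | Optimal number of queries |
|---|---|
| sign or local | $\Theta\big((\log\kappa)^{N-1}\log(1/\varepsilon)\big)$ |
| best-response or cost | $\Theta\big((\log\kappa)^{N-2}\log(1/\varepsilon)\big)$ |

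The lower bound allows full centralization. It thus applies to sampled distributed algorithms on any communication graph.

## 5 Illustrative examples

Let $N$ be odd and arrange the players on a ring, with indices taken modulo $N$. Consider the costs
$$f_i(x)=\tfrac12x_i^2+x_i\psi_i(x_{i+1}), \tag{5.1}$$
where each $\psi_i$ is continuous and nondecreasing.

Suppose that $\pi_i(x,x')\le0$ for all $i$. If $x_i-x_i'$ is nonzero, then $x_{i+1}-x_{i+1}'$ is nonzero and has the opposite sign. This is impossible around an odd ring, so (5.1) is a P-game. It has a Nash equilibrium, because the composition of the $N$ maps $-\psi_i$ is continuous and nonincreasing and so has a fixed point. Theorem 3.1 applies, however strong the couplings are.

Sign gradient play can fail in this family. Take $N=3$ and $\psi_i(s)=3s$, so that
$$\Gamma(x)=Hx,\qquad H=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix}.$$
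The game is not monotone, since $v^THv=-1$ for $v=(1,-1,0)$. With unit speeds and exact estimates, both algorithms of [3] reduce to $\dot x=-\operatorname{sign}(Hx)$. In the variable $g=Hx$ this reads $\dot g=-H\operatorname{sign}g$.

Start from $x(0)=(-\frac14,\frac34,-\frac14)$. Then
$$g(t)=(2-4t,\ 2t,\ -1-2t),\qquad0\le t\le\tfrac12 .$$
The map $(g_1,g_2,g_3)\mapsto(-g_2,-g_3,-g_1)$ commutes with the dynamics, has order six, and sends $g(0)$ to $g(\frac12)$. The solution is therefore periodic with period $3$ and never reaches $x^*=0$. By scaling, such cycles exist arbitrarily close to $x^*$. The algorithm of Section 3 uses the same signs and the same estimator, and reaches $x^*$ in finite time.

## 6 Conclusion

For scalar actions, signs and bounded speed suffice for distributed finite-time Nash equilibrium seeking in all P-games and monotone games that have an equilibrium. For a fixed number of players, and in the range of Theorem 4.1, the sampled algorithm has the optimal query order on P-games, and exact gradients do not improve it. The P-property thus guarantees uniqueness but not polynomial query complexity.

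Several questions remain open. We have not shown that the factor $4^NN!$ in the settling time is necessary when measurements are continuous and free. The hard games are nonlinear and have condition number $2^{\mathrm{poly}(N)}$ or more. Our bound therefore does not exclude algorithms polynomial in $N$ and $\kappa$ itself, and it does not apply to P-matrix linear complementarity problems or to unique sink orientations of cubes.
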